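# Near-optimal simultaneous diagonalization of positive definite matrices by congruence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard likelihood criterion for approximately diagonalizing $d$ positive definite $n\times n$ matrices by one congruence is Pham's log-determinant loss. Existing methods for this nonconvex problem come without a global guarantee. In this work, we give a randomized polynomial-time algorithm that approximates the global minimum within a factor $\mathcal O(d\log^2 n)$, for every input. Nothing is assumed about the noise level, eigenvalue gaps, or conditioning. Below an explicit noise threshold that depends only on $n$ and $d$, the factor improves to $\mathcal O(\log n)$. In particular, a small relative perturbation of size $\epsilon$ of an exactly diagonalizable family leads to a relative off-diagonal error $\mathcal O(\sqrt{\log n}\,\epsilon)$. We also show that the linear dependence on $d$ is essentially optimal: under the randomized exponential time hypothesis, no polynomial-time algorithm achieves a factor $d^{1-\gamma}\operatorname{polylog}(n)$ with $\gamma>0$.

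## 1 Introduction

Symmetric matrices $A_1,\dots,A_d\in\mathbb R^{n\times n}$ are *simultaneously diagonalizable by congruence* (SDC) if one invertible matrix $X$ makes every $X^TA_kX$ diagonal. In blind source separation, the $A_k$ are sample covariance matrices. They are positive definite, but at best close to being SDC. Maximum likelihood estimation for Gaussian sources [20, 21] then leads to the minimization of

$$
\mathcal L(X):=\frac1d\sum_{k=1}^d\ell(X;A_k),\qquad \ell(X;A):=\log\det\operatorname{diag}(X^TAX)-\log\det(X^TAX)\ge0 \tag{1.1}
$$

over invertible $X$. We denote the minimum by $\mathcal L_*$. The loss is invariant under column scaling of $X$, and $\mathcal L_*$ is invariant under a common congruence of the family.

Pham's Jacobi-like method [20] and the quasi-Newton method of [1] minimize (1.1) locally. He and Kressner [15] point out that no existing method is known to reach the global minimum. Their RSDC algorithm instead diagonalizes two linear combinations of the family. For a positive definite SDC family with perturbations of norm $\epsilon$, they bound the off-diagonal error by $\mathcal O(n^2d^2\epsilon)+\mathcal O(\epsilon^2)$ with constant probability. The remainder depends on the family, and the output is not compared with $\mathcal L_*$.

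In this paper, we determine how well (1.1) can be minimized in polynomial time, up to factors $d^{o(1)}\operatorname{polylog}(n)$. Given a tolerance $\omega$, our algorithm returns $\tilde X$ with

$$
\mathcal L(\tilde X)\le C\,d\log^2 n\cdot\mathcal L_*+\omega
$$

for *every* family of positive definite matrices, where $C$ is universal (Theorem 9). If $\mathcal L_*\le c/(d^2\log n)$, the factor improves to $C\log n$ (Theorem 10). Condition numbers and $1/\omega$ affect only the running time, through their logarithms. Under a standard complexity assumption, the exponent of $d$ cannot be lowered (Theorem 13). To our knowledge, no approximation ratio for (1.1) was known before.

### 1.1 Connection with pencil-based methods

Robustness results for pencil-based CP decomposition [5] need well-conditioned factors, separated components and small noise, and fixed pencils are unstable [4]. For *orthogonal* joint diagonalization, one random linear combination gives a gap-free bound with a factor polynomial in $n$ and $d$ [14]; see also the survey [9]. Congruence adds a difficulty: when the $A_k$ are ill-conditioned, a tiny change of $X$ can change (1.1) by a large amount. A good approximation of a minimizer in norm is therefore not enough.

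### 1.2 Origin of the techniques

We whiten with the Karcher mean. Its relation to (1.1) was used in [7] in the opposite direction, to approximate the mean. The first inequality in (2.1) is known from [24]. Semidefinite relaxations for *maximizing* products of quadratic forms are studied in [25].

Our sampler imitates a sequence of weak quantum measurements, as used for almost commuting matrices in [13]. Its analysis uses a form of the quantum union bound [10]. Our rounding procedure is the determinantal sampler of [16], that is, randomly pivoted Cholesky [6] applied to a projector; deterministic pivoting is used in [8] to obtain localized bases. Column selection follows [11]. The lower bound starts from unsatisfied linear equations [3] and borrows amplification from [12], dispersers from [23] and fingerprinting from [18].

### 1.3 Organization

Section 2 normalizes the family and describes a minimizer. Section 3 introduces the algorithm and analyzes its randomized steps. Section 4 proves the approximation guarantees, and Section 5 counts operations. Section 6 contains the lower bound.

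## 2 Preliminaries

Throughout, $n,d\ge2$ and every $A_k$ is symmetric positive definite. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Scalar functions act on symmetric matrices through the spectral decomposition. Operations are counted in exact real arithmetic, with spectral decompositions, elementary functions and sampling from standard scalar distributions as primitives.

**Definition 1.** A family is *centered* if the matrices $H_k:=\log A_k$ satisfy $H_1+\dots+H_d=0$.

Whitening with the Karcher mean centers any family. An approximate mean is sufficient.

**Lemma 2.** *Let $\kappa:=\max_{k,l}\lambda_{\max}(A_l^{-1}A_k)$, $D:=1+\sqrt n\log\kappa$ and $0<\eta\le1$. With $\operatorname{poly}(n,d,\log\kappa,\log\eta^{-1})$ operations, one can compute $G\succ0$ and a centered family with $\|H_k\|_2\le3D$ whose loss $\mathcal L'$ satisfies $|\mathcal L'(X)-\mathcal L(G^{-1/2}X)|\le2n\eta$ for all $X$.*

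*Proof.* Let $\operatorname{dist}(G,A)=\|\log(G^{-1/2}AG^{-1/2})\|_F$ and $\Phi(G)=\frac1{2d}\sum_k\operatorname{dist}(G,A_k)^2$. The sectional curvatures of this Riemannian metric lie in $[-1,0]$. By Hessian comparison (see, e.g., [2]), the Hessian of $\Phi$ lies between $1$ and $1+\max_k\operatorname{dist}(G,A_k)$. The gradient has norm $\|\bar H\|_F$, where $\bar H=\frac1d\sum_k\log(G^{-1/2}A_kG^{-1/2})$.

Run the gradient iteration $G\leftarrow G^{1/2}\exp(\bar H/(1+3D))G^{1/2}$ from $G=A_1$. While $\Phi\le D^2/2$, all $A_k$ are within distance $2D$ of $G$ and $\|\bar H\|_F\le D$. The Hessian is then at most $1+3D$ along the step, so $\Phi$ decreases by at least $\|\bar H\|_F^2/(2+6D)$. Strong convexity gives $\|\bar H\|_F^2\ge2(\Phi-\min\Phi)$. Hence $\|\bar H\|_F\le e^{-6D}\eta$ after $\mathcal O(D(D+\log\eta^{-1}))$ steps.

Set $H_k=\log(G^{-1/2}A_kG^{-1/2})-\bar H$. The matrices $e^{H_k}$ and $e^{H_k+\bar H}$ have eigenvalues at least $e^{-3D}$ and differ by at most $e^{3D}\|\bar H\|_2$ in norm. Each is therefore at most $1+\eta$ times the other in the Loewner order. This changes each of the two log-determinants in $\ell$ by at most $n\eta$. ∎

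Until Section 4.3, the family is centered. A *label* is a vector $s\in\mathbb R^d$ whose entries $s(k)$ sum to zero. Define

$$
A[s]:=\frac1d\sum_ke^{-s(k)}A_k,\qquad F(x):=\prod_k(x^TA_kx)^{1/d}.
$$

For unit $x$, Jensen's inequality gives $\log x^TA_kx\ge x^TH_kx$. Together with the AM–GM inequality and $\prod_k\det A_k=1$, this yields, for every label $s$,

$$
\|x\|_2^2\le F(x)\le x^TA[s]x,\qquad \mathcal L(X)=\sum_i\log F(x_i)-\log\det(X^TX), \tag{2.1}
$$

where $x_i$ are the columns of $X$.

We need the functions $\psi(u)=e^u-1-u$, $h(u)=\log\cosh(u/2)$ and $\chi(u)=1-e^{-h(u)}$. Using $h(u)=\log\frac{1+e^u}2-\frac u2$, one checks that

$$
\chi\le h\le\psi/2,\qquad (e^{u/2}-1)^2\le\psi(u),\qquad |u|\le2h(u)+\log4,\qquad \min\{1,u^2\}\lesssim\chi(u). \tag{2.2}
$$

The Gamma densities $f_\beta(t;\alpha)=\alpha^\beta t^{\beta-1}e^{-\alpha t}/\Gamma(\beta)$ satisfy

$$
\int_0^\infty\sqrt{f_\beta(t;e^a)f_\beta(t;e^b)}\,dt=e^{-\beta h(a-b)}. \tag{2.3}
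$$

With $\phi_t(a):=(f_1(t;e^a)/2)^{1/2}$, it follows that $\chi(a-b)=\int_0^\infty(\phi_t(a)-\phi_t(b))^2dt$. For $s,s'\in\mathbb R^d$, put

$$
\Delta(s,s'):=\sum_k\chi(s(k)-s'(k)),\qquad B(s):=\sum_k\chi(H_k-s(k)I).
$$

Then $\Delta$ is a squared Hilbert space distance, and

$$
0\preceq B(s)\preceq dI,\qquad B(s)\preceq2B(s')+2\Delta(s,s')I. \tag{2.4}
$$

If $v$ is a unit vector and $a(k)=\log v^TA_kv$, then $\sum_kH_k=0$ gives

$$
\sum_kv^T\psi(H_k-a(k)I)v=\sum_ka(k)=d\log F(v). \tag{2.5}
$$

By (2.1), the sublevel sets of $\mathcal L$ among matrices with unit columns are compact. We fix a minimizer $V=[v_1,\dots,v_n]$ with unit columns and its orthogonal polar factor $U=[u_1,\dots,u_n]$. Let

$$
a_j(k):=\log v_j^TA_kv_j,\qquad c_j:=\log F(v_j)\ge0 .
$$

These quantities are used only in the analysis.

**Lemma 3.** *We have $\sum_jc_j+\|V-U\|_F^2\le\mathcal L_*$ and $\sum_ju_j^TB(a_j)u_j\le2d\mathcal L_*$.*

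*Proof.* The singular values of $V$ satisfy $\sum\sigma_i^2=n$. Thus $\|V-U\|_F^2=2\sum(1-\sigma_i)\le-\log\det(V^TV)$, and (2.1) gives the first claim. By (2.2) and (2.5), $v_j^TB(a_j)v_j\le dc_j/2$. By (2.4), $u_j^TB(a_j)u_j\le dc_j+2d\|u_j-v_j\|_2^2$. Summing over $j$ gives the second claim. ∎

## 3 A randomized algorithm

### 3.1 Basic idea and template algorithm

By (2.5), $v_j$ is an approximate common eigenvector of $H_1,\dots,H_d$ with eigenvalue vector $a_j$. We first sample a list of labels that contains an approximation of every $a_j$. We then find an orthonormal basis that fits these labels. Finally, each basis vector is corrected with its own linear combination $A[s]$.

> **Algorithm 1.** *Input:* a centered family and $\eta>0$.
>
> 1. Sample a list $\mathcal T$ of labels (Section 3.2).
> 2. Minimize $\sum_{s\in\mathcal T}\operatorname{tr}(B(s)M_s)$ subject to $M_s\succeq0$ and $\sum_sM_s=I$, up to additive error $\eta$.
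> 3. Round $(M_s)$ to an orthogonal matrix $Q=[q_1,\dots,q_n]$ with labels $s_1,\dots,s_n$ (Section 3.3).
> 4. Form $X_0=\big[A[s_1]^{-1}q_1,\dots,A[s_n]^{-1}q_n\big]$ and exchange some columns to obtain $X_1$ (Section 4.2).
> 5. Compute the minimizer $X_2$ of the quadratic function (4.6).
> 6. Return whichever of $X_1,X_2$ has the smaller loss. A singular matrix has loss $\infty$.

In the analysis, we write $\lambda:=\mathcal L_*+n\eta$.

### 3.2 Adaptive random linear combinations

As in RSDC, we compute an eigenvector of a random linear combination. Here the coefficients are positive and drawn adaptively.

> **Algorithm 2.** *Input:* a centered family and $\beta>0$.
>
> 1. Let $L=\lceil\log_4n\rceil$, and let $k_1,\dots,k_N$ consist of $L$ copies of the sequence $1,\dots,d,d,\dots,1$. Let $z$ be a uniformly random coordinate vector.
> 2. For $m=1,\dots,N$, draw $t_m$ from the density $t\mapsto z^Tf_\beta(t;A_{k_m})z$. Then replace $z$ by $f_\beta(t_m;A_{k_m})^{1/2}z$ and normalize it.
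> 3. Compute a unit eigenvector $x$ for the smallest eigenvalue of $\hat A=\sum_mt_mA_{k_m}$.
> 4. Return the label $s$ with $s(k)=x^TH_kx$.

We use Tropp's inequality [22, Theorem 3.6]: independent random symmetric matrices $G_m$ satisfy

$$
\operatorname{Prob}\Big(\lambda_{\max}\Big(\sum_mG_m\Big)\ge u\Big)\le e^{-u}\operatorname{tr}\exp\Big(\sum_m\log\mathbb Ee^{G_m}\Big). \tag{3.1}
$$

**Lemma 4.** *Let $v$ be a unit vector, $a(k)=\log v^TA_kv$ and $\rho=d\log F(v)$. If $\beta\rho\le1/8$, then Algorithm 2 returns, with probability at least $1/(16n^2)$, a label such that*

$$
\sum_kh(s(k)-a(k))\le3/\beta .
$$

*Proof.* Let $\mathbb P_0$ be the reference law under which the $t_m$ are independent with densities $f_\beta(\cdot;e^{a(k_m)})$. For $k=k_m$, define

$$
R_m:=\Big(\frac{f_\beta(t_m;A_k)}{f_\beta(t_m;e^{a(k)})}\Big)^{1/2}=\exp\Big(\frac\beta2(H_k-a(k)I)-\frac{t_m}2(A_k-e^{a(k)}I)\Big).
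$$

The normalizations in Line 2 telescope. Thus the true law of $(t_1,\dots,t_N)$ has density $\frac1n\|R_N\cdots R_1\|_F^2$ with respect to $\mathbb P_0$. This density is at least $\xi^2/n$, where $\xi:=v^TR_N\cdots R_1v$.

We have $\mathbb E_0R_m^2=I$, so $\mathbb E_0\xi^2\le1$. By (2.3), $\mathbb E_0R_m=S_{k_m}$, where $S_k:=\exp(-\beta h(H_k-a(k)I))$ satisfies $0\preceq S_k\preceq I$. The vectors $w_k:=v-S_k\cdots S_1v$ obey $w_k=(I-S_k)v+S_kw_{k-1}$ with $w_0=0$. Convexity of the square, in an eigenbasis of $S_k$, gives $\|w_k\|_2^2\le v^T(I-S_k)v+\|w_{k-1}\|_2^2$. By (2.2) and (2.5),

$$
\|w_d\|_2^2\le\beta\rho/2\le1/16 .
$$

Hence $S:=S_d\cdots S_1$ satisfies $\|Sv\|_2^2\ge1/2$, and Jensen's inequality yields $\mathbb E_0\xi=v^T(S^TS)^Lv\ge2^{-L}$.

Next, set $G_m:=\log R_m-\log S_{k_m}$. The two terms commute, so $\mathbb E_0e^{G_m}=I$. Let $\mathcal G$ be the event $\lambda_{\max}(\sum_mG_m)\le5L$. By (3.1), its complement has $\mathbb P_0$-probability at most $ne^{-5L}\le4^{-L-1}$. The Cauchy–Schwarz inequality gives $\mathbb E_0[\xi1_{\mathcal G}]\ge2^{-L}-2^{-L-1}$. The true probability of $\mathcal G$ is therefore at least

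$$
\frac1n\mathbb E_0[\xi^21_{\mathcal G}]\ge\frac{4^{-L-1}}n\ge\frac1{16n^2}.
$$

Finally, $\sum_kH_k=0$ and the definition of $a$ give

$$
\sum_mG_m=2L\beta\sum_kh(H_k-a(k)I)-L\beta\rho I+\frac12\big((v^T\hat Av)I-\hat A\big).
$$

The quadratic form of the last term is nonnegative at $x$. On $\mathcal G$, we obtain $\sum_kx^Th(H_k-a(k)I)x\le(5+\frac18)/(2\beta)$. The claim follows from the convexity of $h$. ∎

To form $\mathcal T$, let $\bar\rho$ run through $\eta,2\eta,4\eta,\dots$, up to the first value that exceeds $\sum_k\|H_k\|_2$. For each value, call Algorithm 2 with $\beta=1/(8\bar\rho)$ independently $\lceil16n^2\log(4n)\rceil$ times.

Apply Lemma 4 to $v_j$ and the smallest $\bar\rho\ge dc_j$, and take a union bound over $j$. With probability at least $3/4$, there are $\hat s_1,\dots,\hat s_n\in\mathcal T$ such that

$$
\rho_j:=\sum_kh(\hat s_j(k)-a_j(k))\le48(dc_j+\eta),\qquad\text{and hence}\qquad\sum_j\rho_j\le48d\lambda. \tag{3.2}
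$$

### 3.3 Rounding to an orthonormal basis

A *frame* is a matrix $Y$ with $YY^T=I_n$, together with a vector $\bar s_l\in\mathbb R^d$ for each column $y_l$. Its cost is

$$
\operatorname{cost}(Y):=\sum_ly_l^TB(\bar s_l)y_l=\sum_k\int_0^\infty\|N_{k,t}Y-Y\Lambda_{k,t}\|_F^2\,dt,
$$

where $N_{k,t}=\phi_t(H_k)$ and $\Lambda_{k,t}=\operatorname{diag}_l(\phi_t(\bar s_l(k)))$. Omitting the indices $k,t$, two frames $Y,Y'$ satisfy

$$
\Lambda Y^TY'-Y^TY'\Lambda'=Y^T(NY'-Y'\Lambda')-(NY-Y\Lambda)^TY' .
$$

Taking squared norms, summing and integrating, we obtain

$$
\sum_{l,m}(y_l^Ty'_m)^2\Delta(\bar s_l,\bar s'_m)\le2\operatorname{cost}(Y)+2\operatorname{cost}(Y'). \tag{3.3}
$$

In Line 3 of Algorithm 1, we collect the columns of all $M_s^{1/2}$, each with its label $s$, into a frame $Y$. Its cost is the objective value from Line 2. Start with $\Pi=I$. For $i=1,\dots,n$, draw $l$ with probability $\|\Pi y_l\|_2^2/(n-i+1)$ and set

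$$
q_i=\Pi y_l/\|\Pi y_l\|_2,\qquad s_i=\bar s_l,\qquad\Pi\leftarrow\Pi-q_iq_i^T .
$$

**Lemma 5.** *This procedure satisfies $\mathbb E\operatorname{cost}(Q)\lesssim\log n\cdot\operatorname{cost}(Y)$.*

*Proof.* Before step $i$, the matrix $P=Y^T\Pi Y$ is an orthogonal projector of rank $r=n-i+1$. Define $\mathcal E(P)=\sum_{m,m'}P_{mm'}^2\Delta(\bar s_m,\bar s_{m'})$. Initially, $\mathcal E(P)\le4\operatorname{cost}(Y)$ by (3.3).

Step $i$ draws $l$ with probability $P_{ll}/r$ and subtracts $ww^T$ from $P$, where $w=Y^Tq_i=Pe_l/\sqrt{P_{ll}}$ is a unit vector. Put $\delta_i=\sum_mw_m^2\Delta(\bar s_m,s_i)$. Conditionally on $P$,

$$
\mathbb E\,ww^T=P/r,\qquad\mathbb E\,\delta_i=\mathcal E(P)/r .
$$

In a Hilbert space, the variance of a distribution is at most its second moment about any point. Therefore $\mathcal E(ww^T)\le2\delta_i$. Expanding the square gives

$$
\mathbb E\,\mathcal E(P-ww^T)\le\mathcal E(P)-\tfrac2r\mathcal E(P)+\tfrac2r\mathcal E(P)=\mathcal E(P).
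$$

It follows that $\mathbb E\sum_i\delta_i\le4\operatorname{cost}(Y)\sum_{r=1}^n1/r$.

Let $W=Y^TQ$, so that $Q=YW$, and let $\Lambda'$ belong to $Q$. Then $NQ-Q\Lambda'=(NY-Y\Lambda)W+Y(\Lambda W-W\Lambda')$. This gives $\operatorname{cost}(Q)\le2\operatorname{cost}(Y)+2\sum_i\delta_i$. ∎

We measure the mismatch between $Q$ and the unknown minimizer by

$$
\tau:=\sum_{j,i}(u_j^Tq_i)^2\min\{1,\|a_j-s_i\|_2^2\}. \tag{3.4}
$$

**Lemma 6.** *With probability at least $1/2$, both (3.2) and $\tau\lesssim d\lambda\log n$ hold.*

*Proof.* Assume (3.2). The choice $M_s=\sum_{j:\hat s_j=s}u_ju_j^T$ is feasible in Line 2. By (2.4), Lemma 3 and $\chi\le h$, its objective value is at most $4d\mathcal L_*+2\sum_j\rho_j$. Thus $\operatorname{cost}(Y)\lesssim d\lambda$. Lemma 5 and Markov's inequality give $\operatorname{cost}(Q)\lesssim d\lambda\log n$ with conditional probability at least $3/4$.

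Now apply (3.3) to $Q$ and to the frame $U$ with the vectors $a_j$. Lemma 3 and $\min\{1,\|a-s\|_2^2\}\lesssim\Delta(a,s)$ complete the proof. ∎

## 4 Robust recovery

### 4.1 A structural bound

The matrix $Q$ may have a large loss. We show that a nearby matrix nearly annihilates the quadratic form

$$
g(X):=\sum_ix_i^T(A[s_i]-I)x_i\ \ge0 .
$$

The idea is to expand each $q_i$ in the basis $U$, damp the coefficients according to $\|a_j-s_i\|_2$, and reassemble them in the basis $V$. Gaussian damping dominates the exponential ratios between eigenvalues, which is why no condition number appears.

**Theorem 7 (Structural bound).** *Let $Q$ be any orthogonal matrix with labels $s_1,\dots,s_n$, and define $\tau$ by (3.4). Then there is a matrix $X$ such that*

$$
\|X-Q\|_F^2\lesssim\mathcal L_*+\tau,\qquad\|X^TX-I\|_F^2\lesssim\mathcal L_*+\mathcal L_*^2+\tau^2,\qquad g(X)\lesssim\mathcal L_*+\frac\tau d+\min\{\tau,\tau^2\}.
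$$

*Proof.* Let $W=U^TQ$ and $\delta_{ji}=a_j-s_i$, and define $Z$ by $Z_{ji}=W_{ji}e^{-\|\delta_{ji}\|_2^2/2}$. With $D_k=\operatorname{diag}_j(e^{a_j(k)/2})$ and $T_k=\operatorname{diag}_i(e^{s_i(k)/2})$, write

$$
M_{\pm k}:=D_k^{\pm1}MT_k^{\mp1}
$$

for any $n\times n$ matrix $M$. This operation multiplies the entry $(j,i)$ by $e^{\pm\delta_{ji}(k)/2}$. Completing the square,

$$
(Z_{\pm k})_{ji}=e^{1/8}\,W_{ji}\exp\big(-\|a_j-s_i\mp e_k/2\|_2^2/2\big).
$$

The Gaussian kernel is an inner product of unit vectors in a Hilbert space. The entrywise product of $W$ with such a kernel is a compression of $W\otimes I$ by two isometries. Hence $\|Z\|_2\le1$ and $\|Z_{\pm k}\|_2\le e^{1/8}$.

For $\delta\in\mathbb R^d$ with norm $r$, we have $(1-e^{-r^2/2})^2\le\min\{1,r^2\}$ and

$$
e^{-r^2}\sum_k(e^{\pm\delta(k)/2}-1)^2\le\tfrac14r^2e^{r-r^2}\lesssim\min\{1,r^2\}.
$$

Consequently,

$$
\|Z-W\|_F^2\le\tau,\qquad\sum_k\|Z_{\pm k}-Z\|_F^2\lesssim\tau. \tag{4.1}
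$$

We improve the orthogonality of $Z$ by one Newton–Schulz step. The matrix $\Theta=I-Z^TZ$ satisfies $0\preceq\Theta\preceq I$ and $\|\Theta\|_F\le2\sqrt\tau$. For $K:=Z(I+\Theta/2)$, we have $K^TK=I-\frac34\Theta^2-\frac14\Theta^3$. With $\tau':=\min\{\tau,\tau^2\}$, it follows that

$$
\|K\|_2\le1,\qquad\|K-W\|_F^2\lesssim\tau,\qquad\|KK^T-I\|_F^2=\|K^TK-I\|_F^2\lesssim\tau'. \tag{4.2}
$$

Moreover, $K_{\pm k}=\frac32Z_{\pm k}-\frac12Z_{\pm k}Z_{\mp k}^TZ_{\pm k}$. Replacing the factors one at a time and using (4.1), we get

$$
\|K_{\pm k}\|_2\lesssim1,\qquad\sum_k\|K_{\pm k}-K\|_F^2\lesssim\tau. \tag{4.3}
$$

Set $X:=VK$. The first two claims follow from Lemma 3, (4.2), and the identities

$$
X-Q=(V-U)K+U(K-W),\qquad X^TX-I=K^T(V^TV-I)K+(K^TK-I).
$$

For the third claim, suppose that $I+E$ has unit columns and $\|M\|_2\lesssim1$. Then $2\operatorname{tr}E=-\|E\|_F^2$, so

$$
\big|\|(I+E)M\|_F^2-\|M\|_F^2\big|=\big|2\operatorname{tr}E+2\langle E,MM^T-I\rangle+\|EM\|_F^2\big|\lesssim\|E\|_F^2+\|MM^T-I\|_F^2 . \tag{4.4}
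$$

The matrices $I+E_0:=U^TV$ and $I+E_k:=U^TA_k^{1/2}VD_k^{-1}$ have unit columns. By (2.2) and (2.5),

$$
\frac1d\sum_k\|A_k^{1/2}VD_k^{-1}-V\|_F^2\le\sum_jc_j .
$$

Lemma 3 thus gives $\|E_0\|_F^2\le\mathcal L_*$ and $\frac1d\sum_k\|E_k\|_F^2\le2\mathcal L_*$. By construction,

$$
g(X)=\frac1d\sum_k\|(I+E_k)K_{+k}\|_F^2-\|(I+E_0)K\|_F^2 .
$$

By (4.2)–(4.4), this differs by $\mathcal O(\mathcal L_*+\tau'+\tau/d)$ from

$$
\frac1d\sum_k\|K_{+k}\|_F^2-\|K\|_F^2=\sum_{j,i}K_{ji}^2\Big(c_j+\frac1d\sum_k\psi(\delta_{ji}(k))\Big).
$$

Here we used that the entries of $\delta_{ji}$ have mean $c_j$. The rows of $K$ have norm at most one, so the terms with $c_j$ sum to at most $\mathcal L_*$. Since $\psi(u)\le\psi(u)+\psi(-u)=(e^{u/2}-e^{-u/2})^2$, the remaining terms sum to at most $\frac1d\sum_k\|K_{+k}-K_{-k}\|_F^2\lesssim\tau/d$. ∎

### 4.2 Controlling the determinant

The matrix $X_0$ in Algorithm 1 minimizes $g(X)+\|X-Q\|_F^2$, and the minimum equals $n-\operatorname{tr}(Q^TX_0)$. Theorem 7 therefore implies

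$$
b:=n-\operatorname{tr}(Q^TX_0)\lesssim\mathcal L_*+\tau. \tag{4.5}
$$

Since $A[s]\succeq I$, the columns of $X_0$ belong to

$$
\mathcal K:=\bigcup_{s\in\mathcal T}\{x:\ x^TA[s]x\le1\}.
$$

On this set, $\|x\|_2^2\le F(x)\le1$. By (2.1), it remains to make the determinant large. As $X_0$ can be singular, we modify it in two steps.

1. Let $r$ be the number of singular values of $X_0$ below $1/2$, and let $R_2\in\mathbb R^{n\times r}$ contain the corresponding right singular vectors. Select $r$ rows of $R_2$ by Gram–Schmidt with largest-residual pivoting. Delete the columns of $X_0$ with these indices.
2. Repeat $r$ times: append a vector of $\mathcal K$ with maximal distance from the span of the current columns.

The result is $X_1$.

**Lemma 8.** *If (3.2) holds, then $\mathcal L(X_1)\lesssim b\log n+d\lambda$.*

*Proof.* The singular values of $X_0$ satisfy $\sum\sigma_i\ge n-b$ and $\sum\sigma_i^2\le n$. Hence $\sum(1-\sigma_i)^2\le2b$ and $r\le8b$. For $\sigma\ge1/2$, we have $-\log\sigma\le(1-\sigma)+(1-\sigma)^2$. Thus $\prod_{\sigma_i\ge1/2}\sigma_i^2\ge e^{-6b}$.

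In Step 1, the residual has squared Frobenius norm at least one before each pivot. The selected minor of $R_2$ therefore has square at least $n^{-r}$. Let $[R_1,R_2]$ contain all right singular vectors. Complementary minors of an orthogonal matrix have equal modulus, so the same bound holds for the remaining rows $R_1'$ of $R_1$. The retained columns $X'$ satisfy $X'^TX'\succeq R_1'\Sigma_1^2R_1'^T$, where $\Sigma_1$ holds the singular values of size at least $1/2$. Hence

$$
\det(X'^TX')\ge e^{-6b}n^{-r}.
$$

By (2.2), $v_j^TA[\hat s_j]v_j\le4e^{2\rho_j}$. So the columns of $\hat V/2$ lie in $\mathcal K$, where $\hat V:=V\operatorname{diag}(e^{-\rho_j})$. Let $\hat\sigma_1\le\dots\le\hat\sigma_n$ be the singular values of $\hat V$.

Suppose that the current span in Step 2 has codimension $m$, and let $\Pi$ project onto its orthogonal complement. By the Courant–Fischer theorem, $\|\Pi\hat V\|_F\ge\hat\sigma_m$. The appended vector thus has squared distance at least $\hat\sigma_m^2/(4n)$ from the span.

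Since $\|\hat V\|_F^2\le n$, the AM–GM inequality gives $\prod_{m>r}\hat\sigma_m^2\le e^r$. Also $\det(V^TV)\ge e^{-\mathcal L_*}$. Therefore $\prod_{m\le r}\hat\sigma_m^2\ge\exp(-r-\mathcal L_*-2\sum_j\rho_j)$, and

$$
\mathcal L(X_1)\le-\log\det(X_1^TX_1)\le6b+r\log(4en^2)+\mathcal L_*+2\sum_j\rho_j .
$$

The claim follows from $r\le8b$ and (3.2). ∎

### 4.3 Probabilistic bounds

We now drop the centering assumption. Given $0<\omega\le1$, the *complete algorithm* sets $\eta=c_0\omega/(nd^2\log^2n)$ for a small universal $c_0>0$. It applies Lemma 2, runs Algorithm 1, and multiplies the output by $G^{-1/2}$ to obtain $\tilde X$.

**Theorem 9 (Main theorem for arbitrary families).** *There is a universal constant $C$ such that, for any positive definite $A_1,\dots,A_d$, with probability at least $1/2$,*

$$
\mathcal L(\tilde X)\le C\,d\log^2n\cdot\mathcal L_*+\omega .
$$

*The complete algorithm uses $\operatorname{poly}(n,d,\log\kappa,\log\omega^{-1})$ operations.*

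*Proof.* On the event of Lemma 6, (4.5) gives $b\lesssim d\lambda\log n$. By Lemma 8, $X_1$ has loss $\mathcal O(d\lambda\log^2n)$ for the centered family. By Lemma 2, $\lambda$ exceeds the original optimum by at most $3n\eta$, and transforming back adds at most $2n\eta$ to the loss. The choice of $\eta$ absorbs these terms into $\omega$. Operations are counted in Section 5. ∎

The factor $d$ disappears at low noise. With $\operatorname{sym}(M)=(M+M^T)/2$, Line 5 of Algorithm 1 minimizes the strictly convex quadratic function

$$
J(X):=g(X)+\|\operatorname{sym}(Q^TX)-I\|_F^2+\frac1d\|X-Q\|_F^2 . \tag{4.6}
$$

**Theorem 10 (Main theorem for nearly SDC families).** *There are universal constants $c,C>0$ such that, if $\mathcal L_*\le c/(d^2\log n)$, then with probability at least $1/2$,*

$$
\mathcal L(\tilde X)\le C\log n\cdot\mathcal L_*+\omega .
$$

*Proof.* Work with the centered family on the event of Lemma 6, and put $\mu=\lambda\log n$. By choosing $c$ and $c_0$ small, we make $d^2\mu$ smaller than any prescribed universal constant. Then $\tau\lesssim d\mu$ and $\tau^2\lesssim\mu$. The matrix $X$ from Theorem 7 satisfies

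$$
g(X)\lesssim\mu,\qquad\|X-Q\|_F^2\lesssim d\mu,\qquad\|X^TX-I\|_F^2\lesssim\mu .
$$

Consider the identity

$$
X^TX-I=2(\operatorname{sym}(Q^TX)-I)+(X-Q)^T(X-Q). \tag{4.7}
$$

Its last term has squared Frobenius norm $\mathcal O(d^2\mu^2)=\mathcal O(\mu)$. Hence $J(X_2)\le J(X)\lesssim\mu$.

All three terms of $J$ are nonnegative. Applying (4.7) to $X_2$ therefore shows that $E:=X_2^TX_2-I$ satisfies $\|E\|_F^2\lesssim\mu$. In particular, $\|E\|_2\le1/2$. By (2.1) and $\log t\le t-1$,

$$
\mathcal L(X_2)\le g(X_2)+\operatorname{tr}E-\log\det(I+E)\le g(X_2)+\|E\|_F^2\lesssim\mu .
$$

We transform back as in the proof of Theorem 9. ∎

The next result restates this bound in terms of perturbations. In contrast to [15], noise and error are both measured relatively, and there is no remainder that depends on the family.

**Corollary 11 (Robust recovery).** *Let $A_1,\dots,A_d$ be positive definite and SDC. Let $\tilde A_k=A_k+E_k$ with symmetric $E_k$ such that*

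$$
\sum_k\|A_k^{-1/2}E_kA_k^{-1/2}\|_F^2\le\epsilon^2\le\frac{c'}{d\log n},
$$

*where $\epsilon>0$ and $c'>0$ is a small universal constant. Apply the complete algorithm to $(\tilde A_k)$ with $\omega\le\epsilon^2/d$. With probability at least $1/2$, the columns of $\tilde X$ satisfy*

$$
\sum_k\sum_{i\ne j}\frac{(\tilde x_i^T\tilde A_k\tilde x_j)^2}{(\tilde x_i^T\tilde A_k\tilde x_i)(\tilde x_j^T\tilde A_k\tilde x_j)}\lesssim\epsilon^2\log n .
$$

*Proof.* Let $X$ diagonalize the unperturbed family. For fixed $k$, scale its columns so that $X^TA_kX=I$. Then $X^T\tilde A_kX=I+E$, where $E$ has the eigenvalues of $A_k^{-1/2}E_kA_k^{-1/2}$. Thus $\ell(X;\tilde A_k)\le\operatorname{tr}E-\log\det(I+E)\le\|E\|_F^2$, and $\mathcal L_*\le\epsilon^2/d$.

Theorem 10 gives $d\mathcal L(\tilde X)\lesssim\epsilon^2\log n$, so $d\mathcal L(\tilde X)\le1$ for small $c'$. Scale each $\tilde X^T\tilde A_k\tilde X$ symmetrically to unit diagonal, and let $\gamma$ range over the eigenvalues of these $d$ matrices. Then $d\mathcal L(\tilde X)=\sum(\gamma-1-\log\gamma)$. Hence every $\gamma\le4$, and on this range $(\gamma-1)^2\lesssim\gamma-1-\log\gamma$. The sum to be bounded equals $\sum(\gamma-1)^2$. ∎

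## 5 Implementation details

The density in Algorithm 2 is a mixture of $n$ Gamma densities. Its weights are the squared coordinates of $z$ in an eigenbasis of $A_{k_m}$. By Lemma 2, the list has $\mathcal O(n^2\log n\cdot\log(dD/\eta))$ entries.

The semidefinite program in Algorithm 1 has the strictly feasible analytic center $M_s=I/|\mathcal T|$ and objective values in $[0,nd]$. An interior point method [19] finds a feasible point within $\eta$ of the optimum in $\operatorname{poly}(n,|\mathcal T|,\log(d/\eta))$ operations.

Each vector appended in Section 4.2 is found by comparing the largest eigenvalues of the definite pencils $(\Pi,A[s])$ for $s\in\mathcal T$. Minimizing (4.6) requires one linear system with $n^2$ unknowns. This proves the operation count in Theorem 9.

Keeping the best of $m$ independent runs reduces the failure probability to $2^{-m}$.

## 6 A lower bound

In this section, inputs are rational and time refers to Turing machines. Given $d$ blocks of linear equations $N_kz=y_k$ with integer coefficients and unknown $z\in\mathbb R^p$, let

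$$
\nu:=\min_z\#\{k:\ N_kz\ne y_k\}.
$$

**Lemma 12.** *Let $M=8d(p+1)$ and $n=p+M$. In polynomial time, one can construct an integer $\Lambda\ge2$ and $d+2$ rational positive definite $n\times n$ matrices such that*

$$
\Big|\frac{(d+2)\mathcal L_*}{M\log\Lambda}-\nu\Big|\le\frac12 .
$$

*Proof.* Write vectors as $x=(z,u)\in\mathbb R^p\times\mathbb R^M$, and let $\hat N_kx=N_kz-(\mathbf 1^Tu)y_k$. Choose an integer $\zeta\ge2$ of polynomial bit length such that:

- $1+\|\hat N_k\|_2^2\le\zeta$ for all $k$;
- $1+\|z_*\|_2^2\le\zeta$ for some $z_*$ attaining $\nu$;
- for every $z$, at least $\nu$ blocks satisfy $\|N_kz-y_k\|_2^2\ge1/\zeta$.

The second property is possible by Cramer's rule. For the third, the squared least-squares residual of an inconsistent integer system is a quotient of positive integer Gram determinants, and so is at least $2^{-\mathrm{poly}}$. For large $\zeta$, the blocks with squared residual below $1/\zeta$ are therefore jointly consistent.

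Set $\Lambda=\zeta^{24d}$, $\Omega=\Lambda^{M(d+1)}$ and $T=\Omega^9$. The family consists of

$$
A_k=I+\Lambda\hat N_k^T\hat N_k\quad(k\le d),\qquad A_\pm=\operatorname{diag}(T^{-M}I_p,T^{\pm1},\dots,T^{\pm M}).
$$

*Upper bound.* Let $X$ have the columns $(e_i,0)$ for $i\le p$ and $(z_*,e_l)$ for $l\le M$. Then $\det X=1$ and $\ell(X;A_\pm)\le M\log\zeta$. Using $I\preceq A_k\preceq\Lambda\zeta I$, we get

$$
(d+2)\mathcal L(X)\le2dp\log\Lambda+\nu M\log\Lambda+(2d+2)M\log\zeta\le(\nu+\tfrac12)M\log\Lambda\le\log\Omega .
$$

*Lower bound.* Let $X$ be a minimizer with unit columns $x_i=(z_i,u_i)$, and put $\delta=-\log\det(X^TX)\ge0$. Since $\hat N_k$ has rank at most $p+1$,

$$
\log\Omega\ge(d+2)\mathcal L_*\ge\sum_{k\le d}\sum_i\log(x_i^TA_kx_i)+d\delta-\tfrac14M\log\Lambda. \tag{6.1}
$$

In particular, $\delta\le2\log\Omega$. Laplace expansion along the last $M$ rows and Hadamard's inequality give a set $\mathcal J$ of $M$ columns with

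$$
\prod_{i\in\mathcal J}\|u_i\|_2^2\ge4^{-n}e^{-\delta}\ge\Omega^{-3}. \tag{6.2}
$$

With $A_0=\operatorname{diag}(T^{-M}I_p,I_M)\preceq I$, we have

$$
\ell(X;A_+)+\ell(X;A_-)=2\ell(X;A_0)+\sum_i\log\frac{(x_i^TA_+x_i)(x_i^TA_-x_i)}{(x_i^TA_0x_i)^2}.
$$

Every term on the right is nonnegative, by the Hadamard and Cauchy–Schwarz inequalities, and so is at most $\log\Omega$. Hence $Tu_i(l)^2u_i(l')^2\le\Omega$ for $l\ne l'$. For $i\in\mathcal J$, (6.2) now gives

$$
(\mathbf 1^Tu_i)^2\ge\|u_i\|_2^2-M^2\Omega^{-4}\ge\|u_i\|_2^2/2 .
$$

Applying the third property of $\zeta$ to $z_i/\mathbf 1^Tu_i$ shows that $x_i^TA_kx_i\ge\Lambda\|u_i\|_2^2/(2\zeta)$ for at least $\nu$ values of $k$. All other terms of the double sum in (6.1) are nonnegative. Using (6.2), $\nu\le d$ and $n\le2M$, we conclude that

$$
(d+2)\mathcal L_*\ge\nu M\log\Lambda-dM\log(32\zeta)-\tfrac14M\log\Lambda\ge(\nu-\tfrac12)M\log\Lambda .\qquad∎
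$$

The *randomized exponential time hypothesis* states that, for some $\alpha>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $\mathcal O(2^{\alpha m})$. By the sparsification lemma [17] and the standard reduction, it implies the same statement for Subset Sum with $m$ integers of $\mathcal O(m)$ bits.

**Theorem 13 (Optimality in $d$).** *Assume this hypothesis, and let $0<\gamma\le1$ and $c,C>0$. No randomized polynomial-time algorithm returns, for every family of rational positive definite matrices and with probability at least $1/2$, a rational matrix $X$ such that*

$$
\mathcal L(X)\le C\,d^{1-\gamma}(\log n)^c\,\mathcal L_*+1 .
$$

*Proof.* Fix integers $L\ge2$ and $t>(c+1)/\gamma$. Take a Subset Sum instance with $m$ integers, where $m$ is large, and set $d=m^t$. Split the integers into $L$ nearly equal groups. Let $\mathcal U_i$ be the set of subset sums of group $i$, with the target subtracted for $i=1$. The question is whether $u_1+\dots+u_L=0$ for some $u_i\in\mathcal U_i$. Call the pairs $(i,u)$ with $u\in\mathcal U_i$ *items*. There are at most $L2^{\lceil m/L\rceil}\le2^m$ of them.

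Give each item a set $\Gamma(i,u)$ of $m$ independent uniform samples from $\{1,\dots,d\}$. Except with probability $2^d2^{md}8^{-md}$, the following holds:

$(*)$ Every set of at most $d/8$ indices contains $\Gamma(i,u)$ for fewer than $d$ items.

A nonzero sum $u_1+\dots+u_L$ has at most $m'=\mathcal O(m)$ prime factors. Let $q$ range over the first $m'd^L+1$ primes. Let $r$ range over the vectors in $(\mathbb Z/q)^L$ with sum zero. Introduce real unknowns $w_{q,r}$, and $z_{q,r,i,u}$ for those $u\in\mathcal U_i$ with $u\equiv r_i \pmod q$. Every block contains all the equations

$$
\sum_rw_{q,r}=1,\qquad\sum_uz_{q,r,i,u}=w_{q,r}. \tag{6.3}
$$

Block $k$ also requires $z_{q,r,i,u}=0$ whenever $k\in\Gamma(i,u)$.

If $u_1+\dots+u_L=0$, set the unknowns belonging to these items and their residue vectors to one, and all others to zero. This shows $\nu\le Lm$.

Suppose that there is no zero sum, but some vector violates at most $d/8$ blocks. It then satisfies (6.3). Call an item *active* if one of its unknowns is nonzero. By $(*)$, fewer than $d$ items are active, so they form at most $d^L$ sums $u_1+\dots+u_L$. One of our primes $q$ divides none of these sums. However, some $w_{q,r}$ is nonzero. By (6.3), there are active items with $u_i\equiv r_i\pmod q$ for all $i$, and their sum is divisible by $q$. This contradiction shows $\nu>d/8$.

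The system has size $2^{\mathcal O(m/L)}\operatorname{poly}(m)$, where only the polynomial depends on $L$ and $t$. Lemma 12 turns it into a family with $\log n=\mathcal O(m)$. Run the supposed algorithm a constant number of times, and evaluate the smallest value of $(d+2)\mathcal L(X)/(M\log\Lambda)$ to constant accuracy.

For a yes-instance, this value is $\mathcal O(d^{1-\gamma}m^{c+1})=o(d)$ with high constant probability. For a no-instance, it is at least $d/8-1/2$ whenever $(*)$ holds. We have thus decided Subset Sum in time $2^{\mathcal O(m/L)}\operatorname{poly}(m)$ for arbitrarily large $L$, contrary to the hypothesis. ∎

## 7 Conclusions

We have shown that Pham's criterion can be minimized in polynomial time within a factor $\mathcal O(d\log^2n)$ on every input, and within $\mathcal O(\log n)$ at low noise. Neither bound involves gaps or condition numbers. Under the randomized exponential time hypothesis, the exponent of $d$ is optimal among ratios that are polylogarithmic in $n$. Whether a ratio polynomial in $n$ and independent of $d$ is possible remains open.

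The algorithm is analyzed in exact arithmetic, and we have not tested it numerically. Its semidefinite program makes it much more expensive than RSDC. A cheaper replacement for this step and a rounding error analysis are natural next tasks.
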